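\documentclass[11pt,oneside,reqno]{article}
\usepackage[top=2.54cm,bottom=3cm,right=3cm,left=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A short proof of hyperbolic contractivity by test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Cohen and Fausti.
Let $\hilbert$ be the Hilbert pseudo-metric of a proper closed convex cone in a
real locally convex space, and let $\T=\tanh(\hilbert/4)$. The theorem says that
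a linear map sending the non-zero elements of the cone to non-zero elements of
the cone is $\T$-Lipschitz, with constant the $\T$-diameter of its image. We
observe that $\T(x,y)$ is the supremum of $\varphi(x)-\varphi(y)$ over quotients
$\varphi=f/h$ of linear functionals with $0\le f\le h$ on the cone. The theorem
then follows by shifting and rescaling $\varphi$, as in Dobrushin's argument for
total variation. The only tools are the separation theorem and the inequality
$\sqrt{uv}\le(u+v)/2$. From the same formula we recover Birkhoff's theorem for
these maps, with the optimality of its constant, and the bound on total
variation by $\T$.
\end{abstract}

\section{Introduction}

Our purpose is to show that the contraction of positive linear maps in Hilbert's
projective geometry can be proved in the same way, and almost as quickly, as the
contraction of Markov kernels in total variation.

Birkhoff \cite{birkhoff57} showed that a positive linear map $L$ whose image has
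diameter $\Delta(L)$ in the Hilbert pseudo-metric $\hilbert$ contracts $\hilbert$
by the factor $\tau(L)=\tanh(\Delta(L)/4)$. Elementary proofs were later given by
Eveson and Nussbaum \cite{eveson95} and, for matrices, by Cavazos-Cadena
\cite{cavazos03} and Carroll \cite{carroll04}. Cohen and Fausti
\cite[Thm.~2.6]{cohen_fausti} introduced the bounded distance
$\T=\tanh(\hilbert/4)$ and obtained the sharper inequality
\begin{equation}\label{eq:intro}
  \T(Lx,Ly)\le\tau(L)\,\T(x,y),\qquad x,y\in C\setminus\{0\},
\end{equation}
for any proper closed convex cone $C$ in a real locally convex space, and any
linear map $L$ with $L(C\setminus\{0\})\subseteq C\setminus\{0\}$.

The direct proofs of \eqref{eq:intro} known to us are computations with
cross-ratios. The one in \cite{cohen_fausti}, which builds on work of Dubois
\cite{dubois09}, follows four approximating parameters through two M\"obius
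transformations, minimizes a rational function by differentiation, and ends with
the addition formula for $\sinh$. The simplest is that of Kritchevski
\cite{kritchevski}, for strictly positive matrices, where \eqref{eq:intro} takes
the form $\tau(AB)\le\tau(A)\tau(B)$. It maximizes the cross-ratio of a product
of $2\times2$ matrices by calculus, reduces higher dimensions to this case by
moving coordinates to extreme positions one at a time, and uses a M\"obius
identity to turn the resulting bound into a product. Kritchevski also notes that,
for such matrices, the inequality is equivalent to Birkhoff's formula for the
optimal contraction ratio.

The proof below has none of these steps. We first write $\T$ as a supremum of
differences of $[0,1]$-valued test functions (Proposition~\ref{prop:dual}); this
is a statement about two points, in which $L$ plays no part. On the image of $L$,
a test function therefore varies by at most $\tau(L)$. After composing with $L$
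and subtracting a constant, we can divide it by $\tau(L)$ and still have a test
function, and this gives \eqref{eq:intro}.

Both steps have precedents. Shifting and rescaling a test function is the
classical argument for Dobrushin's ergodicity coefficient \cite{dobrushin56}.
That coefficient was extended to cones with a fixed base or unit by Reeb,
Kastoryano and Wolf \cite{reeb11} and by Gaubert and Qu \cite{gaubert15}, and the
argument is one step in Peyr\'e's proof of Birkhoff's theorem for matrices
\cite[Thm.~9.17]{peyre}. One half of Proposition~\ref{prop:dual} is in substance
the known bound on total variation by $\T$ (\cite[Prop.~7]{reeb11},
\cite[Thm.~5.1]{cohen_fausti}), which we reprove. For the positive semidefinite
cone, Regula, Lami and Wilde \cite{regula22} recover $\hilbert$ by optimizing the
same quotients that we use, read as post-selected probabilities. Measuring
distance through projective maps to an interval follows Carath\'eodory's
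construction in complex analysis (see Kobayashi \cite{kobayashi77}), where
dilation also yields strict contraction \cite{earle70}. What we add is the
observation that, once the denominator of the test function is allowed to vary,
Dobrushin's argument applies to $\T$ itself and proves \eqref{eq:intro} outright.

Section~\ref{sec:main} contains the definitions and the entire proof of
\eqref{eq:intro}, in the generality of \cite{cohen_fausti} and for maps between
two possibly different cones (Theorem~\ref{thm:main}). In
Section~\ref{sec:consequences} we deduce Birkhoff's theorem with the optimality
of its constant, and the total variation bound.

\section{The $\T$-distance: duality and contractivity}\label{sec:main}

Throughout, a \emph{cone} is a closed subset $C\neq\{0\}$ of a real locally
convex space $X$ such that $C+C\subseteq C$, $\R_+C=C$ and $C\cap-C=\{0\}$. We
call a linear functional \emph{positive} if it is non-negative on $C$. The one
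result we quote is the Hahn--Banach separation theorem
\cite[Thm.~IV.3.9]{conway}, in the following form:
\begin{equation}\label{eq:separation}
  \text{if } z\in X\setminus C, \text{ then } f(z)<0
  \text{ for some positive functional } f.
\end{equation}
(Separation gives $f(z)<\inf_C f$, and a finite infimum of a linear functional
over a cone is $0$.)

\begin{defn}[$\hilbert$ and $\T$]
For $x,y\in C\setminus\{0\}$, put $\beta(x,y)=\inf\{r>0: rx-y\in C\}$, with
$\inf\emptyset=\infty$, and
\[
  \hilbert(x,y)=\log\big(\beta(x,y)\beta(y,x)\big),\qquad
  \T(x,y)=\tanh\frac{\hilbert(x,y)}{4}
         =\frac{e^{\hilbert(x,y)/2}-1}{e^{\hilbert(x,y)/2}+1},
\]
where $\T=1$ if $\hilbert=\infty$.
\end{defn}

As $C$ is closed and $-y\notin C$, the infimum $\beta(x,y)$ is strictly positive,
and it is attained when finite. Also $\hilbert\ge0$: if $rx-y$ and $sy-x$ lie in
$C$, then so does $(rs-1)x$, whence $rs\ge1$. Replacing $y$ by $cy$, for $c>0$,
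multiplies $\beta(x,y)$ by $c$ and divides $\beta(y,x)$ by $c$, so it changes
neither $\hilbert$ nor $\T$.

\begin{defn}[Test function]
A \emph{test function} on $C$ is a quotient $\varphi=f/h$, where $f$ and $h$ are
linear functionals on $X$, not necessarily continuous, with $0\le f\le h$ on $C$.
It is \emph{defined at} the points $z\in C$ with $h(z)>0$.
\end{defn}

A test function takes values in $[0,1]$, and $\varphi(cz)=\varphi(z)$ for $c>0$.

\begin{exmp}
On the cone of finite non-negative measures on a measurable space, each
conditional probability $\mu\mapsto\mu(A\cap B)/\mu(B)$ is a test function.
\end{exmp}

\begin{prop}\label{prop:dual}
For all $x,y\in C\setminus\{0\}$,
\begin{equation}\label{eq:dual}
  \T(x,y)=\sup\big\{\varphi(x)-\varphi(y)\,:\,
  \varphi\text{ is a test function defined at $x$ and $y$}\big\}.
\end{equation}
\end{prop}

\begin{proof}
Write $\hilbert$ and $\T$ for $\hilbert(x,y)$ and $\T(x,y)$.

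\emph{The supremum is at most $\T$.} We may assume $\hilbert<\infty$, since
otherwise $\T=1$. Let $\varphi=f/h$, $p=\varphi(x)$ and $q=\varphi(y)$. The
functionals $f$ and $g=h-f$ are positive, so $f(x)\le\beta(y,x)f(y)$ and
$g(y)\le\beta(x,y)g(x)$. Multiplying these and dividing by $h(x)h(y)$ gives
$p(1-q)\le e^{\hilbert}q(1-p)$. With $A=\sqrt{p(1-q)}$ and $B=\sqrt{q(1-p)}$,
this says $A\le e^{\hilbert/2}B$, or equivalently $A-B\le\T\cdot(A+B)$. Since
$A+B\le\frac{p+1-q}{2}+\frac{q+1-p}{2}=1$,
\[
  p-q=A^2-B^2\le\T\cdot(A+B)^2\le\T.
\]

\emph{The supremum is at least $\T$.} Let $0<a<e^{\hilbert/2}$. As
$\beta(x,y)\beta(y,x)>a^2$, we can rescale $y$ so that both factors exceed $a$.
Then $ay-x\notin C$ and $ax-y\notin C$, so \eqref{eq:separation} provides
positive functionals $f,g$ with $f(x)>af(y)$ and $g(y)>ag(x)$. Normalize them by
$f(x)=g(y)=a$, so that $f(y)<1$ and $g(x)<1$. The test function
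$\varphi=f/(f+g)$ is defined at $x$ and $y$, and
\[
  \varphi(x)-\varphi(y)>\frac{a}{a+1}-\frac{1}{a+1}.
\]
The right-hand side tends to $\T$ as $a\uparrow e^{\hilbert/2}$.
\end{proof}

\subsection{The contraction theorem}

We use the symbols $\hilbert$ and $\T$ for the distances of any cone. Taking
$X=Y$ and $C=D$ below gives \cite[Thm.~2.6]{cohen_fausti}.

\begin{thm}[Cohen--Fausti]\label{thm:main}
Let $C\subset X$ and $D\subset Y$ be cones, and let $L:X\to Y$ be a linear map
with $L(C\setminus\{0\})\subseteq D\setminus\{0\}$. Set
$\tau(L)=\sup_{u,v\in C\setminus\{0\}}\T(Lu,Lv)$. Then
\begin{equation}\label{eq:main}
  \T(Lx,Ly)\le\tau(L)\,\T(x,y),\qquad\forall x,y\in C\setminus\{0\}.
\end{equation}
Moreover, $\tau(L)$ equals the Birkhoff coefficient $\tanh(\Delta(L)/4)$, where
$\Delta(L)=\sup_{u,v\in C\setminus\{0\}}\hilbert(Lu,Lv)\in[0,\infty]$.
\end{thm}

\begin{proof}
The last claim holds because $\tanh$ is continuous and increasing on
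$[0,\infty]$. For \eqref{eq:main}, we may assume that $\tau=\tau(L)>0$.

Let $\varphi=f/h$ be a test function on $D$ defined at $Lx$ and $Ly$, and let $m$
be the infimum of $\varphi\circ L$ on $U=\{z\in C: h(Lz)>0\}$. By
\eqref{eq:dual}, any two values of $\varphi\circ L$ differ by at most $\tau$, so
$0\le\varphi\circ L-m\le\tau$ on $U$. Hence
\[
  \psi=\frac{\varphi\circ L-m}{\tau}=\frac{(f-mh)\circ L}{\tau\,h\circ L}
\]
is a test function on $C$, defined on $U$ (on $C\setminus U$, both functionals in
the last quotient vanish). Applying \eqref{eq:dual} to $\psi$, we get
\[
  \varphi(Lx)-\varphi(Ly)=\tau\big(\psi(x)-\psi(y)\big)\le\tau\,\T(x,y).
\]
By \eqref{eq:dual} again, the supremum of the left-hand side over $\varphi$ is
$\T(Lx,Ly)$.
\end{proof}

\begin{rmk}
For Theorem~\ref{thm:main}, it is enough to know \eqref{eq:separation} in
dimension at most two, where it is elementary. Indeed, given $x$ and $y$, one may
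replace $X$ by their span $V$, replace $Y$ by $LV$, and intersect the cones with
these subspaces. Distances are unchanged, and $\tau(L)$ does not increase.
\end{rmk}

\section{Two consequences: contraction in $\hilbert$ and total variation}
\label{sec:consequences}

Since $\T\le1$, no constant smaller than $\tau(L)$ can serve in \eqref{eq:main}.
Test functions also show that $\tau(L)$ is the best Lipschitz constant for
$\hilbert$, which is the other usual definition of the Birkhoff coefficient. The
first step below, from $\T$ to $\hilbert$, is that of
\cite[Rem.~4]{cohen_fausti}.

\begin{corollary}[Birkhoff]
Under the assumptions of Theorem~\ref{thm:main}, $\tau(L)$ is the least $k\ge0$
such that $\hilbert(Lx,Ly)\le k\,\hilbert(x,y)$ for all
$x,y\in C\setminus\{0\}$ with $\hilbert(x,y)<\infty$.
\end{corollary}

\begin{proof}
Write $\tau=\tau(L)\in[0,1]$. Concavity gives $\tau\tanh s\le\tanh(\tau s)$ for
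$s\ge0$. Taking $s=\hilbert(x,y)/4$ and using \eqref{eq:main}, we see that
$k=\tau$ has the stated property.

Conversely, suppose that $k$ has this property. Take $u,v\in C\setminus\{0\}$ and
a test function $\varphi=f/h$ defined at $Lu$ and $Lv$, and rescale $u$ and $v$
so that $h(Lu)=h(Lv)=1$. For $s>0$, let $a=e^{2s}$, $x=au+v$ and $y=u+av$. Both
$ax-y=(a^2-1)u$ and $ay-x=(a^2-1)v$ lie in $C$, so $\hilbert(x,y)\le4s$. As
$(a-1)/(a+1)=\tanh s$,
\[
  \big(\varphi(Lu)-\varphi(Lv)\big)\tanh s
  =\varphi(Lx)-\varphi(Ly)\le\T(Lx,Ly)\le\tanh(ks).
\]
Taking the supremum over $\varphi$, $u$ and $v$ yields
$\tau\tanh s\le\tanh(ks)$. Dividing by $s$ and letting $s\downarrow0$, we obtain
$\tau\le k$.
\end{proof}

Finally, the total variation bound of \cite[Thm.~5.1 and
Cor.~5.2.1]{cohen_fausti}, obtained there from a description of the vertices of
Hilbert balls in the simplex, is a special case of
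Proposition~\ref{prop:dual}.

\begin{corollary}
Let $\mu$ and $\nu$ be probability measures on a measurable space
$(E,\mathcal F)$, and let $\T$ be taken in the cone of finite non-negative
measures. Then
\[
  \sup_{A\in\mathcal F}|\mu(A)-\nu(A)|\le\T(\mu,\nu).
\]
\end{corollary}

\begin{proof}
The finite non-negative measures form a cone in the space of finite signed
measures with the total variation norm. Apply \eqref{eq:dual} to the test
functions $\rho\mapsto\rho(A)/\rho(E)$ and
$\rho\mapsto\rho(E\setminus A)/\rho(E)$.
\end{proof}

\end{document}
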